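# An Exact Mixing Threshold for the Generalized AEP on Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract —** The generalized asymptotic equipartition property (AEP) says that the codebook probability of a distortion ball around the data has an almost sure exponential rate. We determine how fast a stationary codebook field on $\mathbb Z^d$, $d\ge1$, must mix for this to be guaranteed. Suppose the strong mixing coefficient of finite sets $U,V$ at distance $k$ is at most $|U|e^{-\omega(k)}$, with $\omega$ positive and nondecreasing. If $\sum_k\omega(k)^{-1/d}<\infty$, then the generalized AEP and the strong law for waiting times hold for every stationary ergodic source and every bounded distortion measure, at all distortion levels but at most one.

If the series diverges, then for every memoryless rate-distortion problem on finite alphabets and every nontrivial level $D$, we construct a codebook field with this mixing bound whose exponent has lower limit $R(D)$ and upper limit $+\infty$. In these examples the source and the codebook jointly satisfy a process-level large deviations principle with a convex, good rate-function. Assuming that principle, as Dembo and Kontoyiannis proposed, therefore does not lower the threshold in any dimension.

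**Index Terms —** Rate-distortion theory, random fields, mixing, large deviations, waiting times.

## 1 Introduction

### 1.1 Distortion Balls and Random Codebooks

Suppose a $d$-dimensional data array $X_{C(n)}$ of side $n$ is to be described, with distortion at most $D$, by pointing to a similar array in a random database $\mathbf Y$. The cost is governed by the probability $Q_n(B(X_{C(n)},D))$ that one block of the database is close enough. The *generalized AEP* asserts that

$$r_n(D):=-\frac1{n^d}\log Q_n(B(X_{C(n)},D))$$

converges with probability one (w.p.1) to a constant. Dembo and Kontoyiannis [8] derive from it the performance of random codes and the growth rate of waiting times.

**Databases with Memory.** For dependent random fields, Theorem 27 of [8] obtains the generalized AEP by assuming a large deviations principle (LDP) conditional on the data. Remarks 3 and 6 there discuss how to check this assumption. A process-level LDP for the pair $(\mathbf X,\mathbf Y)$ gives the conditional upper bound, and it is suggested that enough mixing would supply the lower bound. This leaves two questions. How much mixing is enough? Does the process-level LDP reduce the amount needed?

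### 1.2 The Cost of Decoupling

A heuristic calculation suggests an answer to the first question. Ball probabilities in a cube of side $n$ have order $e^{-cn^d}$. To treat two halves of the cube as independent at this precision, we must discard a corridor whose width $g$ satisfies $\omega(g)\approx n^d$. This can change the exponent by about $g/n$. Over all dyadic scales, these changes are summable exactly when

$$\sum_{k\ge1}\omega(k)^{-1/d}<\infty.\tag{1}$$

### 1.3 Main Results, Paper Outline

In Section 2 we state that (1) is sufficient, and that it is necessary even when the process-level LDP holds. Section 3 transfers both results to waiting times. Section 4 constructs the counterexample, by showing that a change of the order just computed can really occur at scale after scale, with either sign. The appendices prove sufficiency and two auxiliary lemmas.

## 2 The Generalized AEP for Mixing Fields

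### 2.1 Notation and Definitions

Throughout, $d\ge1$, distances are in the maximum norm, logarithms are natural, and $C(n)=\{1,\dots,n\}^d$. The source $\mathbf X$ and the codebook field $\mathbf Y$ are independent stationary fields on $\mathbb Z^d$, with Polish alphabets $A$ and $\hat A$. Their laws on $C(n)$ are $P_n$ and $Q_n$. Given a measurable $\rho:A\times\hat A\to[0,\infty)$, put

$$\rho_n(x,y)=n^{-d}\sum_{u\in C(n)}\rho(x_u,y_u),\qquad B(x,D)=\{y:\rho_n(x,y)\le D\}.$$

As in [8], $R_n(P_n,Q_n,D)$ is the infimum of the normalized relative entropy $n^{-d}H(\nu\|P_n\times Q_n)$ over laws $\nu$ with first marginal $P_n$ and $E_\nu\rho_n\le D$.

For disjoint finite sets $U,V$, let $\alpha(U,V)$ be the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over $E\in\sigma(Y_U)$ and $F\in\sigma(Y_V)$. Let $\beta(U,V)$ be the total variation distance between the law of $(Y_U,Y_V)$ and the product of its marginals. Thus $\alpha\le\beta\le1$.

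A *rate* is a nondecreasing function $\omega:\{1,2,\dots\}\to(0,\infty)$. We call $\mathbf Y$ *$\alpha$-mixing at rate $\omega$* if, for all such $U,V$,

$$\alpha(U,V)\le|U|\,e^{-\omega(\operatorname{dist}(U,V))}.$$

The stronger property of being *$\beta$-mixing at rate $\omega$* is defined in the same way.

Let $\mathcal L_n$ be the law of a uniformly random shift of the periodic extension of the realization $(X_{C(n)},Y_{C(n)})$. The *process-level LDP* is the LDP for $\mathcal L_n$, at speed $n^d$, in the space of stationary laws with the weak topology.

### 2.2 Generalized AEP When the Series Converges

***Theorem 1. Sufficiency:*** Let $\mathbf X$ be stationary and ergodic, let $\rho$ be bounded, and let $\mathbf Y$ be $\alpha$-mixing at a rate satisfying (1). There is a constant $D_*$ such that, for every $D\ge0$ other than $D_*$, the limit $\lim_nR_n(P_n,Q_n,D)$ exists in $[0,\infty]$ and

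$$r_n(D)\to\lim_{n\to\infty}R_n(P_n,Q_n,D)\quad\text{w.p.1.}$$

The proof is in Appendix A. No LDP is assumed.

### 2.3 Failure When the Series Diverges

Now let $A$ and $\hat A$ be finite, let $\mathbf X$ be i.i.d. with marginal $P$, and assume as usual that $\min_y\rho(x,y)=0$ for every $x$. Write $R(D)$ for the rate-distortion function. It is positive for $D<\bar D:=\min_yE_P\rho(X,y)$.

***Theorem 2. Necessity, Even Under the Process-Level LDP:*** In this setting, let $D\in(0,\bar D)$, and let $\omega$ be any rate for which (1) fails. There is a stationary ergodic field $\mathbf Y$ on $\hat A$ that is $\beta$-mixing at rate $\omega$, gives positive probability to every finite pattern, and has the following properties.

(a) For every finite-alphabet i.i.d. field $\mathbf X'$ independent of $\mathbf Y$, in particular for $\mathbf X$, the pair $(\mathbf X',\mathbf Y)$ satisfies the process-level LDP with a convex, good rate-function.

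(b) With probability one,
$$\liminf_{n\to\infty}r_n(D)=R(D),\qquad\limsup_{n\to\infty}r_n(D)=\infty.$$

(c) For each $D'$ in an open interval around $D$, w.p.1 the sequence $r_n(D')$ has a finite lower limit and an infinite upper limit.

No codebook has a lower limit below $R(D)$; see (3). The oscillation in (b) is therefore the largest possible. Part (c) shows that the failure is not confined to one exceptional level.

*Example 1:* The rate $\omega(k)=k^d\log^c(k+1)$, $c\ge0$, guarantees the generalized AEP if and only if $c>d$. In the plane, it can fail for fair coin flips and Hamming distortion with $\beta(U,V)\le|U|e^{-k^2\log^2(k+1)}$ at distance $k$.

*Remark 1:* The oscillation can also be made bounded. Independently replace each letter of $\mathbf Y$ by a uniform one with probability $\epsilon$. This preserves the mixing bound. It also preserves (a), by including the noise in $\mathbf X'$ and applying the contraction principle. Now $r_n(D)\le\log(|\hat A|/\epsilon)$, and the lower limit is at most $R(D)-\log(1-\epsilon)$.

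For the upper limit, take $D'>D$ as in (c) and put $t=(D'-D)/\max\rho$. More than $tn^d$ letters are replaced with probability at most $(2\epsilon^t)^{n^d}$. The upper limit is therefore at least $t\log(1/\epsilon)-\log2$, which exceeds the lower limit for small $\epsilon$.

*Remark 2:* In our examples the process-level rate-function of $\mathbf Y$ alone vanishes identically. We do not know whether it can be made to have a unique zero. Theorem 2 also makes no claim about $\phi$-mixing, or about mixing bounds without the factor $|U|$.

*Historical Remarks:* In one dimension, Bryc and Dembo [4] proved the LDP for empirical measures under their condition $(S)$, which covers $\alpha$-mixing faster than $\exp(-k(\log k)^{1+\delta})$. Chi [6] proved the conditional LDP under $(S)$. For $d=1$, Theorem 1 is thus essentially contained in [4], [6] and [8]. Harrison [11] settled the endpoint cases under a stronger mixing assumption. For fields, the i.i.d. case is in [7] and [8], and approximate matching in Gibbs fields is studied in [5].

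The counterexamples of Baxter, Jain and Varadhan [2] and of [4] are one-dimensional, and the mixing rates established for them are at best exponential. They work by destroying the unconditional LDP, which holds in Theorem 2.

## 3 Application to Waiting Times

Let $W_n$ be the least $i\ge1$ such that $Y_{u+C(n)}\in B(X_{C(n)},D)$ for some $u\in[0,i-1]^d$.

***Theorem 3. Strong Approximation:*** Let $\mathbf Y$ be $\alpha$-mixing at a rate with $\omega(k)\ge k$ for large $k$. For every $M<\infty$,

$$\min\{n^{-d}\log W_n^d,\,M\}-\min\{r_n(D),\,M\}\to0\quad\text{w.p.1.}$$

*Proof:* We use the moment method of [8, Appendix D]. Condition on $\mathbf X$, and let $q$ be the probability of the ball. If $q=0$ then $W_n=\infty$. Otherwise a union bound gives $\Pr\{W_n^d<1/(n^2q)\}\le n^{-2}$.

Suppose $q\ge e^{-Mn^d}$, and put $t=\lceil(n^2/q)^{1/d}\rceil$. Consider the $t^d$ positions $2n^{d+1}u$ with $u\in[0,t-1]^d$. For large $n$, the indicators of matches at two such positions have covariance at most $n^de^{-n^{d+1}}\le q^2/n^2$. Chebyshev's inequality gives $\Pr\{W_n>2n^{d+1}t\}\le2n^{-2}$. The Borel–Cantelli lemma completes the proof. $\square$

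Condition (1) implies $\omega(k)/k^d\to\infty$, and the field of Theorem 2 will be built with $\omega(k)\ge k^d$. Hence:

***Corollary 4. Waiting Times:*** Theorems 1 and 2 remain true with $n^{-d}\log W_n^d$ in place of $r_n$.

## 4 Construction of the Counterexample

In this section the series in (1) diverges. We may assume $\omega(k)\ge k^d$. Indeed, by Cauchy condensation, replacing $\omega(k)$ by $\max\{\omega(k),k^d\}$ preserves divergence.

### 4.1 A Control Field

Let $\Sigma=\hat A\cup\{\star\}$. A star will be an instruction to draw a letter from the optimal reproduction distribution.

***Proposition 5. Control Field:*** Let $0<\eta<1/4$. There are a stationary field $\mathbf Z$ on $\Sigma$, with full support and $\beta$-mixing at rate $\omega$, and sequences $N_i,n_i\to\infty$, such that:

(i) For each block $y\in\hat A^{C(\ell)}$ and each $\epsilon>0$, the probability that disjoint copies of $y$ cover a fraction at least $1-\epsilon$ of $Z_{C(n)}$ is $e^{-o(n^d)}$ as $n\to\infty$.

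(ii) For each $\epsilon>0$, along $n=N_i$, the probability that stars occupy a fraction at least $1-\epsilon$ of $Z_{C(n)}$ is $e^{-o(n^d)}$.

(iii) Along $n=n_i$ there are sets $\mathcal C_i\subset\hat A^{C(n)}$ of size $e^{o(n^d)}$ such that, with probability at least $1-e^{-in^d}$, the array $Z_{C(n)}$ differs from some member of $\mathcal C_i$ in at most $4\eta n^d$ sites.

*Discussion of Proof of Theorem 2:* By (i), nearly periodic arrays can imitate any empirical statistics at no exponential cost, and this gives the LDP. These arrays are too few to match typical data. Matching therefore relies on the stars, which are cheap along one subsequence and unavailable along another.

*Proof of Theorem 2:* Choose $D''\in(D,\bar D)$ and $\eta$ so that $D<D_+:=D''-4\eta\max\rho$. Let $Q^*$ attain $R(D)=\min_QR_1(P,Q,D)$; see [8, Section 3.1]. Let $\mathbf Y^*$ be an independent i.i.d. $Q^*$ field. Set $Y_u=Y_u^*$ if $Z_u=\star$, and $Y_u=Z_u$ otherwise. Then $\mathbf Y$ inherits full support and the mixing bound, so it is ergodic.

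*Part (a).* Metrize the compact space of stationary laws by $\sum_j2^{-j}\|\nu_{C(j)}-\nu'_{C(j)}\|_{\rm TV}$. Let $p_n(\nu,r)$ be the probability that $\mathcal L_n$ lies in the open ball of radius $r$ about $\nu$.

Fix $r>0$, and take $\ell$ large and $\epsilon$ small. Whenever disjoint cubes of side $\ell$ cover a fraction $1-\epsilon$ of $C(n)$, the measure $\mathcal L_n$ is within $r$ of the average of their empirical measures.

Given $\nu_1,\nu_2$, choose $y_t\in\hat A^{C(\ell)}$, $t=1,2$, so that the empirical measure of $(X'_{C(\ell)},y_t)$ is within $r$ of $\nu_t$ with probability at least $p_\ell(\nu_t,r)$. Apply (i) to a block of side $2\ell$ made of equally many copies of $y_1$ and $y_2$. Since $\mathbf X'$ is independent across disjoint cubes,

$$\liminf_n\frac1{n^d}\log p_n\Big(\frac{\nu_1+\nu_2}2,2r\Big)\ge\frac{\log p_\ell(\nu_1,r)+\log p_\ell(\nu_2,r)}{2\ell^d}\tag{2}$$

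for all large $\ell$. Taking $\nu_1=\nu_2$ shows that the lower and upper limits of $n^{-d}\log p_n(\nu,r)$ have the same limit as $r\downarrow0$. By the Ruelle–Lanford criterion [9, Theorem 4.1.11], this implies the weak LDP, with minus that limit as rate-function. Compactness gives the full LDP with a good rate-function. By (2) this function is midpoint convex, and being lower semicontinuous it is convex.

*Parts (b) and (c).* We first recall the pointwise converse. For $t>0$ and any probability measures $\tilde Q_n$,

$$\liminf_n\,-n^{-d}\log\tilde Q_n(B(X_{C(n)},t))\ge R(t)\quad\text{w.p.1.}\tag{3}$$

Indeed, the dual formula for $R(t)$ [3, Section 2.5] provides $\lambda\le0$ and a function $j$ with $E_Pj=R(t)$ and $E_Pe^{j(X)+\lambda(\rho(X,y)-t)}\le1$ for all $y$. Hence $e^{\sum_uj(X_u)}\tilde Q_n(B(X_{C(n)},t))$ has mean at most one. Markov's inequality, Borel–Cantelli and the strong law give (3).

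Apply (3) at $t=D''$ to the uniform law on $\mathcal C_i$. Since $R(D'')>0$, eventually $B(X_{C(n_i)},D'')$ misses $\mathcal C_i$. By (iii), for $D'\le D_+$ we then have $r_{n_i}(D')\ge i$. The upper limit is therefore infinite.

For the lower limit, put
$$D_-=E_P\min\{\rho(X,y):Q^*(y)>0\},\qquad D_{\rm av}=E_{P\times Q^*}\rho\ge\bar D.$$
By [8, Theorem 26], the i.i.d. $Q^*$ codebook has exponent $R_1(P,Q^*,t)$ w.p.1 for $t\in(D_-,D_{\rm av})$. This function is infinite below $D_-$, and its slope tends to $-\infty$ as $t\downarrow D_-$ [8, proof of Theorem 1]. It majorizes $R$ and touches it at $D$, where $R$ has finite slope. Thus $D>D_-$.

Let $D'\in(D_-,D_+)$. By (ii), for small $\epsilon>0$,
$$\limsup_ir_{N_i}(D')\le R_1(P,Q^*,D'-\epsilon\max\rho)\quad\text{w.p.1.}$$
This proves (c). Taking $D'=D$, letting $\epsilon\downarrow0$ and using (3) proves (b). $\square$

### 4.2 Two Auxiliary Lemmas

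A field, or a random set, has *range $g$* if its restrictions to any two sets at distance at least $g$ are independent. We will obtain $\mathbf Z$ as a limit of fields of finite range. The following tools are proved in Appendices B and C.

***Lemma 6. Random Nets:*** There is $K_0=K_0(d)$ such that, for every power of two $\ell$, some stationary random set $G\subset\mathbb Z^d$ has range $K_0\ell$, has its points at mutual distance at least $\ell$, and meets every cube of side $4\ell$.

***Lemma 7. Prescribed Moments:*** Let $J$ be finite, and give each $z\in J$ a neighborhood $N(z)$ of size at most $\Delta$, with $z\in N(z)$. Let $\pi$ be a positive function on subsets of $J$, with $\pi(\emptyset)=1$. Suppose that, for $z\notin I$, the ratio $\pi(I\cup z)/\pi(I)$ depends only on $z$ and $I\cap N(z)$ and is at most $\gamma/2$, where $\gamma\Delta\le1/4$.

Then there is a unique law on $\{0,1\}^J$ with $\Pr\{\xi_I\equiv1\}=\pi(I)$ for all $I$. For disjoint $I,T$ and $z\notin I\cup T$, the probabilities $\pi(I,T)=\Pr\{\xi_I\equiv1,\ \xi_T\equiv0\}$ satisfy

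$$(1-\gamma)^{|T|}\pi(I)\le\pi(I,T)\le\pi(I),\qquad\pi(I\cup z,T)\le\gamma\,\pi(I,T).\tag{4}$$

### 4.3 A Single Step

A *step* changes how rare events cluster, while keeping the range finite. Put $K=4K_0+40$. The data for a step are:

- a sign $\pm$ and a number $a\in(0,1/4]$;
- a *scale* $b\ge K$, which is a power of two and sufficiently large in terms of $a$ and $d$;
- an integer $k$ with $2\le k\le b$;
- a stationary law $\mu$ on $\Sigma^{\mathbb Z^d}$ of range $b$;
- an event $E$, depending on the sites in $C(2b)$, with $0<p:=\mu(E)\le e^{-3ab^d}$.

Take $G$ from Lemma 6 with $\ell=4b$. For $z\in G$, let $\xi_z$ indicate that the translate of $E$ by $z$ occurs. For fixed $G$, these variables are i.i.d. Bernoulli($p$) under $\mu$.

**The Interaction.** In a finite set $I\subset\mathbb Z^d$, join points at distance less than $32b$. Let $\tau(I)$ be the least number of points whose removal leaves no component with more than $k^d$ points. With $s=32kb$, define

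$$h(I)=s^{-d}\sum_{v\in\mathbb Z^d}\tau\big(I\cap(v+C(s))\big).$$

We need three properties.

(h1) If $\operatorname{dist}(I,I')\ge32b$, then $h(I\cup I')=h(I)+h(I')$.

(h2) For $z\notin I$, the increment $h(I\cup z)-h(I)$ lies in $[0,1]$. It depends only on the points of $I$ at distance less than $s$ from $z$, and it vanishes if there are fewer than $k^d$ of them.

(h3) For every $v$, $\tau(G\cap(v+C(s)))\ge(2k)^{d-1}/(2d)$.

The first two follow from the definition. For (h3), split the cube into $(2k)^d$ cells of side $16b$, and select a point of $G$ in each. The graph on these points contains the grid $\{1,\dots,2k\}^d$. Connect each ordered pair of grid vertices by the path that adjusts the coordinates in order. Each vertex lies on at most $d(2k)^{d+1}$ of these $(2k)^{2d}$ paths. If all remaining components have at most $k^d$ points, at least half the paths contain a removed vertex. This proves (h3).

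**The New Law.** For finite $I\subset G$, set

$$\pi(I)=p^{|I|}\exp\{\pm ab^dh(I)\}.$$

By (h2), Lemma 7 applies on every finite $J\subset G$, with $N(z)$ the points at distance less than $s$ from $z$, and with
$$\Delta=(16k)^d,\qquad\gamma=2e^{-2ab^d}.$$
Let $f_J$ be the density of the resulting law with respect to the i.i.d. Bernoulli($p$) law, evaluated at $\xi_J$. By (4), with $I=\{z\in J:\xi_z=1\}$,

$$\big|\log f_J\mp ab^dh(I)\big|\le2\gamma|J|.\tag{5}$$

For finite $V$, put $J(V)=\{z\in G:\operatorname{dist}(z,V)<3b\}$. For a function $\Phi$ of the sites in $V$, define

$$\int\Phi\,d\mu^G=\int\Phi f_J\,d\mu,\qquad\text{for any finite }J\text{ with }J(V)\subset J\subset G.$$

The choice of $J$ does not matter. The laws given by Lemma 7 are consistent, and under $\mu$ the variables $\xi_z$, $z\notin J$, are independent of $(\Phi,\xi_J)$. Thus $\mu^G$ is a probability law. The outcome of the step is its average $\mu'=E_G\mu^G$.

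***Lemma 8. Properties of a Step:***

(a) The law $\mu'$ is stationary, has range $Kb$, and agrees with $\mu$ on $C(b)$. It has full support if $\mu$ does.

(b) If an event $\mathcal A$ depends on $C(2n)$, then $\mu'(\mathcal A)\ge e^{-n^d/b}\mu(\mathcal A)$ for a plus step, and $\mu'(\mathcal A)\le e^{n^d/b}\mu(\mathcal A)$ for a minus step.

(c) Let $U$ be finite. Let $|\Phi|\le F$ be functions of finitely many sites, with $F$ depending only on sites farther than $(Kb)^2$ from $U$. There is a function $\Theta\ge0$ of finitely many sites, all farther than $b^2$ from $U$, such that

$$\int F\Theta\,d\mu=\int F\,d\mu',\qquad\Big|\int\Phi\,d\mu'-\int\Phi\Theta\,d\mu\Big|\le|U|e^{-a(kb)^d}\int F\,d\mu'.$$

*Proof:* (a) The construction commutes with translations, and $f_J>0$. The set $J(C(b))$ has at most $2^d\le k^d$ points, so $f_{J(C(b))}=1$.

Suppose $\operatorname{dist}(U,V)\ge Kb$. By (h1), $f_{J(U)\cup J(V)}=f_{J(U)}f_{J(V)}$. The factors depend on sites within $5b$ of $U$ and of $V$, respectively, so the restrictions to $U$ and $V$ are independent under $\mu^G$. Their laws are determined by $J(U)$ and $J(V)$, which are independent random sets. Independence therefore survives averaging over $G$.

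(b) If $b\ge2n$, use (a). Otherwise $|J(C(2n))|\le(6n/b)^d$, and the claim follows from (5) and $h\ge0$.

(c) We first show that, for $z\in J$,

$$E_\mu\big[\,|f_J-f_{J\setminus z}|\ \big|\ \xi_{J\setminus N(z)}\big]\le(2\gamma\Delta)^{k^d}f_{J\setminus N(z)}.\tag{6}$$

Fix a configuration on $J\setminus N(z)$, with ones on $I_0$ and zeros on $T_0$. For $I\subset J\cap N(z)$, consider the event that this configuration occurs and $\xi_I\equiv1$. By (h2) and inclusion–exclusion, its probabilities under the densities $f_J$ and $f_{J\setminus z}$ coincide when $|I|\le k^d$. By (4), both always lie in $[0,\gamma^{|I|}\pi(I_0,T_0)]$.

Now use inclusion–exclusion inside $J\cap N(z)$. The absolute differences of the two laws, summed over configurations on this set, total at most
$$\sum_{|I|>k^d}(2\gamma)^{|I|}\pi(I_0,T_0)\le(2\gamma\Delta)^{k^d}\pi(I_0,T_0).$$
This is (6).

Let $U'$ be the set of sites within distance $b^2$ of $U$. Let $V$ contain $U'$ and the sites on which $\Phi$ and $F$ depend. Starting from $J=J(V)$, remove the points $z\in J(U')$ one at a time. For each such $z$, the set $N(z)$ is at distance at least $3b$ from the sites on which $F$ depends. So $\xi_{J\cap N(z)}$ is independent of $(F,\xi_{J\setminus N(z)})$. By (6), each removal changes $\int\Phi f_J\,d\mu$ by at most

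$$(2\gamma\Delta)^{k^d}\int Ff_{J\setminus N(z)}\,d\mu=(2\gamma\Delta)^{k^d}\int F\,d\mu^G.$$

There are at most $|U|(3b^2)^d$ removals, and $(3b^2)^d(2\gamma\Delta)^{k^d}\le e^{-a(kb)^d}$ for large $b$. Averaging over $G$ proves (c), with $\Theta=E_Gf_{J(V)\setminus J(U')}$. $\square$

### 4.4 Chains of Steps

From now on, every step uses

$$k=k(a,b):=\big\lceil b^{-1}(2\omega(Kb)/a)^{1/d}\big\rceil.$$

This is at least $2$. Call $b$ *usable* if $k(a,b)\le b$. For fixed $a$ and any increasing geometric sequence of scales,

$$\sum_{b\text{ usable}}\frac1{k(a,b)}=\infty.\tag{7}$$

Indeed, the sum over all the scales diverges by condensation, while unusable scales contribute at most $\sum1/b<\infty$.

A *chain* starts from an i.i.d. law $\mu^0$ and performs steps $\mu^j\to\mu^{j+1}$ at scales $b_j$, with $b_{j+1}\ge Kb_j$. The other data may vary. By Lemma 8(a), each finite-dimensional marginal is eventually constant, so the chain has a stationary limit $\mu^\infty$.

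***Lemma 9. Mixing:*** The limit of any chain is $\beta$-mixing at rate $\omega$.

*Proof:* Let $g=\operatorname{dist}(U,V)$, and let $i$ be the first index with $Kb_i>g$. If there is none, $\mu^\infty$ has range $g$ and we are done. Otherwise $\mu^i$ has range $g$.

Let $\mathcal A$ be an event on $U\cup V$. Let $\Phi$ be $1_{\mathcal A}$ minus its integral over the $U$-coordinates with respect to $\mu^i_U$. Start at a late law $\mu^j$ that agrees with $\mu^\infty$ on $U\cup V$, and take $F=1$. Apply Lemma 8(c) backwards along the chain down to $\mu^i$, each time replacing $(\Phi,F)$ by $(\Phi\Theta,F\Theta)$. This is allowed because $b_l\ge Kb_{l-1}$, and the integral of the current $F$ remains one.

All the factors $\Theta$ depend on sites farther than $b_i^2>g$ from $U$. The final integral against $\mu^i$ is therefore zero. Consequently

$$\big|\mu^\infty(\mathcal A)-(\mu^i_U\times\mu^\infty_V)(\mathcal A)\big|\le|U|\sum_{l\ge i}e^{-2\omega(Kb_l)}\le\tfrac12|U|e^{-\omega(g)}.$$

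Events on $U$ alone give the same bound for the distance between $\mu^i_U$ and $\mu^\infty_U$. The triangle inequality finishes the proof. $\square$

### 4.5 Making Deviations Cheap or Expensive

Fix $\varphi:\Sigma^{C(m)}\to[0,1]$, and let $\varphi_u$ be its value on the window $u+C(m)$. Write $S(V)=\sum_{u\in V}\varphi_u$ and $S_n=S(C(n))$. For fixed $\lambda\ge1$, put

$$\Pi(\mu)=\limsup_nn^{-d}\log E_\mu e^{\lambda S_n}\in[0,\lambda].$$

Given $\theta\in(0,1)$, the steps in this subsection use the event $E=\{S_b>\theta b^d\}$.

***Lemma 10. Progress in One Step:*** Suppose that $\mu$ has range $g$, that $b\ge4d\lambda(g+m)$, that $\Pi(\mu)\ge\lambda\theta+1$, and that $\mu(E)\le e^{-3ab^d}$. Then $\mu(E)>0$, and a step of sign $\pm$ at the usable scale $b$ gives

$$\pm\big(\Pi(\mu')-\Pi(\mu)\big)\ge\frac{ca}k,\qquad c=\frac1{8d\,16^d}.$$

*Proof:* The field $\{\varphi_u\}$ has range $g+m$. Let $C^\circ$ consist of the sites of $C(b)$ at distance at least $g+m$ from its complement. Tiling by translates of $C(b)$ gives
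$$b^d\Pi(\mu)\le\log E_\mu e^{\lambda S(C^\circ)}+2d\lambda(g+m)b^{d-1}.$$
Hence

$$E_\mu e^{\lambda S(C^\circ)}\ge e^{(\lambda\theta+1/2)b^d},\tag{8}$$

and in particular $\mu(E)>0$.

Fix $G$. Let $J=J(C(n+m))$ and $J^\circ=\{z\in G:z+C(b)\subset C(n)\}$. Let $\hat\mu$ be the law proportional to $e^{\lambda S_n}\mu$. For $T\subset J^\circ$, let $V$ be $C(n)$ with the cubes $z+C(b)$, $z\in T$, removed. Finite range and (8) give

$$\hat\mu\{\xi_T\equiv0\}\le\frac{e^{\lambda\theta b^d|T|}\,E_\mu e^{\lambda S(V)}}{(E_\mu e^{\lambda S(C^\circ)})^{|T|}\,E_\mu e^{\lambda S(V)}}\le e^{-b^d|T|/2}.$$

If $\zeta$ counts the zeros of $\xi$ in $J^\circ$, it follows that

$$E_{\hat\mu}e^{ab^d\zeta}\le\sum_{T\subset J^\circ}e^{(a-1/2)b^d|T|}\le\exp\{n^de^{-b^d/4}\}.\tag{9}$$

By Jensen's inequality, $E_{\hat\mu}e^{-ab^d\zeta}$ is at least the reciprocal of this bound.

Let $I$ be the set of ones in $J$. By (h2), $h(I)\ge h(J^\circ)-\zeta$. By (h3), $ab^dh(J^\circ)\ge(2ca/k-o(1))n^d$, uniformly in $G$. Finally,
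$$E_{\mu'}e^{\lambda S_n}=E_\mu e^{\lambda S_n}\cdot E_GE_{\hat\mu}f_J.$$
Combining these facts with (5) and (9) gives
$$\pm(\Pi(\mu')-\Pi(\mu))\ge2ca/k-2\gamma-e^{-b^d/4}.$$
As $k\le b$, this is at least $ca/k$ for large $b$. $\square$

In the next two proofs we visit the scales $b_0,\kappa b_0,\kappa^2b_0,\dots$, where $\kappa\ge4d\lambda(K+1)$ is a power of two and $b_0$ is as large as we wish. The condition $b\ge4d\lambda(g+m)$ then holds for the current law at every scale visited.

***Lemma 11. Promotion:*** Let $\mu$ be stationary, with finite range and full support. Suppose some configuration has $\varphi_u=1$ for all $u$, and let $\delta\in(0,1)$. Finitely many plus steps, starting at an arbitrarily large scale, lead to a law $\tilde\mu$ with the following property. For some $L$ and all $n\ge L$, the event

$$\mathcal A_n=\{S(V)\ge(1-\delta)|V|\text{ for every cube }V\subset C(n)\text{ of side at least }L\}$$

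has $\tilde\mu(\mathcal A_n)\ge e^{-\delta n^d}$.

*Proof:* Take $\theta=1-\delta/2$ and $a=\delta/4$. Impose the given configuration on a periodic array of large cubes, separated by corridors wide enough to make them independent. This shows that $\mu\{S_n\ge(1-\delta/4)n^d\}\ge e^{-c_0n^d}$ for some $c_0$ and all large $n$. We can thus choose $\lambda\ge1/\delta$ with $\Pi(\mu)\ge\lambda\theta+1$.

At each scale, stop if the current probability of $E$ exceeds $e^{-3ab^d}$. Otherwise perform a plus step, provided the scale is usable. The procedure stops, by Lemma 10, (7) and the bound $\Pi\le\lambda$.

Let $b$ be the stopping scale and $g$ the current range. Consider the cubes $v+C(b)\subset C(n)$ with $v\in(b+g+m)\mathbb Z^d$. The corresponding translates of $E$ are independent, so all occur with probability at least $e^{-3an^d}$. Since
$$\theta\,\Big(\frac b{b+g+m}\Big)^d\ge1-\frac{3\delta}4,$$
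their joint occurrence implies $\mathcal A_n$ when $L$ is large. $\square$

***Lemma 12. Suppression:*** Let $\mu$ be stationary, of finite range, with $E_\mu\varphi\le\eta<1/4$. Given $M,\delta,B>0$, finitely many minus steps at scales at least $B$ lead to a law $\tilde\mu$ such that:

(a) $\tilde\mu\{S_n\ge3\eta n^d\}\le e^{-Mn^d}$ for all large $n$.

(b) Let $n\ge m$, and let $\mathcal A$ depend on $C(n+m)$. Suppose that, on $\mathcal A$, every cube $V\subset C(n)$ of side at least $B$ has $S(V)\le2\eta|V|$. Then $\tilde\mu(\mathcal A)\ge e^{-\delta n^d}\mu(\mathcal A)$.

*Proof:* Take $\theta=2\eta$ and $\lambda=(M+1)/\eta$. Split the sites into finitely many classes on which the $\varphi_u$ are independent. Hoeffding's inequality gives $\mu\{S_n>\theta n^d\}\le e^{-c_1n^d}$ for some $c_1>0$ and all large $n$. Choose $a\le\min\{1,c_1\}/4$ with $(2d6^d+1)a\le\delta$, and take $b_0\ge\max\{B,2/a\}$.

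Perform minus steps at usable scales for as long as $\Pi\ge\lambda\theta+1$. These steps are permitted: by Lemma 8(b), the current probability of $E$ is at most $e^{-(c_1-2/b_0)b^d}\le e^{-3ab^d}$. By Lemma 10 and (7), we reach $\Pi<\lambda\theta+1$ in finitely many steps. Chernoff's bound gives (a).

For (b), only scales $b<2n$ matter. Use the notation of the proof of Lemma 10. On $\mathcal A$ we have $\xi_{J^\circ}\equiv0$, so
$$h(I)\le|J\setminus J^\circ|\le3d(6n/b)^{d-1}.$$
By (5), the step lowers the log-probability of $\mathcal A$ by at most $3d6^{d-1}abn^{d-1}+n^d/b$. The sum over these scales is at most $(2d6^d+1)an^d$. $\square$

### 4.6 Proof of Proposition 5

Fix $y_0\in\hat A$. Start from an i.i.d. law of full support that gives $y_0$ probability at least $1-\eta$. Steps never alter this marginal.

We build one chain in rounds $i=1,2,\dots$. In round $i$ all scales are at least $i$, and each application of a lemma begins above $K$ times the last scale used.

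Let $\mathcal W_i$ be the finite set of configurations in $\hat A^{\mathbb Z^d}$ that are invariant under $\ell\mathbb Z^d$ for some $\ell\le i$. Choose $m=m_i\ge i$ with $\log|\mathcal W_i|\le m^d/i$, and put $\delta_i=\eta/i$. Round $i$ has three parts.

1. For each $w\in\mathcal W_i$, and also for the all-star configuration, apply Lemma 11 with $\delta=\delta_i$. Use the function $\varphi^w$ that indicates that the window agrees with a translate of $w$. Call the resulting events $\mathcal A_n^{w,i}$. Choose $N_i$ larger than $N_{i-1}$, than $im$, and than all the resulting values of $L$.

2. Let $\varphi$ be the least fraction of sites at which the window differs from a member of $\mathcal W_i$. Its mean is at most $\eta$, because $\mathcal W_i$ contains the constant configuration $y_0$. Apply Lemma 12 with $M=i$, $\delta=\delta_i$ and $B\ge2N_i$.

3. Choose $n_i\ge\max\{N_i,dm/\eta\}$ for which Lemma 12(a) holds. Require all later scales to be at least $2n_i$.

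Let $\mathbf Z$ have the limit law. It has full support by Lemma 8(a), and it has the required mixing rate by Lemma 9.

*Property (i).* Let $w$ be the periodic extension of $y$, and let $N_i\le n\le N_{i+1}$ with $i\ge\ell$. Just after its promotion, $\mathcal A_n^{w,i}$ has probability at least $e^{-\delta_in^d}$. By Lemma 8(b), all later plus steps together multiply this probability by at least $e^{-2n^d/i}$. Since $\varphi\le1-\varphi^w$, Lemma 12(b) shows that the suppression in round $i$ multiplies it by at least $e^{-\delta_in^d}$. Later suppressions have scales at least $2n$ and leave it unchanged. Its final probability is thus $e^{-o(n^d)}$.

On this event, some residue class modulo $m\mathbb Z^d$ contains at least $(1-\delta_i)(n/m)^d$ points $u\in C(n)$ with $\varphi^w_u=1$. Their windows are disjoint, and all but $O((n/m)^{d-1})$ of them lie in $C(n)$. For large $i$, each contains at least $(m/\ell-2)^d$ disjoint copies of $y$. Since $m\to\infty$ and $n/m\to\infty$, these copies cover a fraction $1-o(1)$ of $C(n)$.

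*Property (ii).* At $n=N_i$, the all-star event of round $i$ is unaffected by subsequent suppressions. Its probability is at least $e^{-(\delta_i+2/i)n^d}$, and it forces a fraction $1-o(1)$ of stars.

*Property (iii).* Let $n=n_i$. With probability at least $1-e^{-in^d}$, the function $\varphi$ of part 2 has $S_n<3\eta n^d$. Some residue class modulo $m\mathbb Z^d$ then contributes at most $3\eta(n/m)^d$ to $S_n$. Its windows cover all but $dmn^{d-1}\le\eta n^d$ sites of $C(n)$.

Put a closest member of $\mathcal W_i$ in each of these windows, and put $y_0$ elsewhere. This changes at most $4\eta n^d$ sites. The set $\mathcal C_i$ of arrays obtainable in this way has size at most $m^d|\mathcal W_i|^{(n/m+1)^d}=e^{o(n^d)}$. $\square$

## Appendix A: Proof of Theorem 1

Assume $0\le\rho\le1$. For fixed data $x$, write
$$S=\sum_{u\in C(n)}\rho(x_u,Y_u),\qquad\Lambda_n(x,\lambda)=n^{-d}\log Ee^{\lambda S},\quad\lambda\le0.$$

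**Decoupling.** We remove corridors at all dyadic scales, in the manner of [4] and [13]. Fix $L\ge1$, and let $g_j$ be the least positive integer with $\omega(g_j)\ge(L+1)2^{(j+1)d}$. Interchanging sums gives

$$\sum_{j\ge0}(g_j-1)2^{-j}\le4(L+1)^{1/d}\sum_k\omega(k)^{-1/d}<\infty.$$

Let $m=2^{j_0}$. Partition $C(n)$ into its intersections $V_1,\dots,V_T$ with the cubes $mv+C(m)$, $v\in\mathbb Z^d$. Let $\Gamma$ be the set of sites in $C(n)$ having a coordinate in $(t2^j,t2^j+g_j]$ for some $t\ge1$ and $j\ge j_0$. Then $|\Gamma|\le\epsilon_mn^d$, where $\epsilon_m=d\sum_{j\ge j_0}g_j2^{-j}\to0$ as $m\to\infty$.

If each $F_i$ is a function of $Y_{V_i\setminus\Gamma}$ with values in $[e^{-L|V_i|},1]$, then

$$\Big|\log E\prod_iF_i-\sum_i\log EF_i\Big|\le T\log2.\tag{10}$$

To see this, start from a dyadic cube containing $C(n)$, and halve along the coordinates in turn until the side is $m$. Each halving splits a box of volume at most $v=2^{(j+1)d}$, for some $j\ge j_0$. The products $F',F''$ over its two halves depend on sets at distance at least $g_j$. Since they take values in $[0,1]$,
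$$|\operatorname{Cov}(F',F'')|\le ve^{-(L+1)v}\le\tfrac12EF'\,EF''.$$
Fewer than $T$ halvings are nontrivial, which proves (10).

**Convergence of $\Lambda_n$.** Let $\lambda\in[-L,0]$. By (10), $n^d\Lambda_n(x,\lambda)$ is within $2L|\Gamma|+T\log2$ of
$$\sum_i\log E\exp\Big\{\lambda\sum_{u\in V_i}\rho(x_u,Y_u)\Big\}.$$
After division by $n^d$, this sum converges for almost every $x$, by the ergodic theorem for the action of $m\mathbb Z^d$. Letting $m\to\infty$ shows that $\Lambda_n(\mathbf X,\lambda)$ converges w.p.1. The limit is translation invariant, so it is a constant $\Lambda(\lambda)$. All these functions are 1-Lipschitz in $\lambda$, so w.p.1 the convergence is locally uniform on $(-\infty,0]$.

Put
$$\Lambda^*(D)=\sup_{\lambda\le0}[\lambda D-\Lambda(\lambda)],\qquad D_*=\inf\{D:\Lambda^*(D)<\infty\}.$$
Chernoff's bound gives $\liminf_nr_n(D)\ge\Lambda^*(D)$ w.p.1. In particular, $r_n(D)\to\infty$ for $D<D_*$.

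**The Reverse Bound.** Let $D_*<D'<D$. Put $S_i=\sum_{u\in V_i\setminus\Gamma}\rho(x_u,Y_u)$ and
$$c_i(t)=-\log Ee^{-L(S_i-t)^+},\qquad t=0,1,\dots,m^d.$$
For any choice of the $t_i$, (10) gives

$$-\log Ee^{-L(S-n^dD')^+}\le\sum_ic_i(t_i)+L\Big(\sum_it_i-n^dD'\Big)^++L|\Gamma|+T\log2.$$

Choose the $t_i$ independently at random and take expectations. Moving the expectation inside the positive part costs at most $Lm^d\sqrt T$. Write $Lz^+=\max_{-L\le\lambda\le0}(-\lambda z)$, and minimize over the laws of the $t_i$. By the minimax theorem, the first two terms then become

$$\max_{-L\le\lambda\le0}\Big\{\lambda n^dD'+\sum_i\min_t[c_i(t)-\lambda t]\Big\}.$$

Splitting according to $\lceil S_i\rceil$ gives $Ee^{\lambda S_i}\le e^L\sum_te^{\lambda t-c_i(t)}$. Therefore
$$\min_t[c_i(t)-\lambda t]\le-\log Ee^{\lambda S_i}+L+\log(m^d+1).$$
By (10), we also have $\sum_i\log Ee^{\lambda S_i}\ge n^d\Lambda_n(x,\lambda)-T\log2$. Letting $n\to\infty$ and then $m\to\infty$, we obtain, for almost every $x$,

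$$\limsup_n\,-n^{-d}\log Ee^{-L(S-n^dD')^+}\le\Lambda^*(D').$$

The expectation on the left is at most $Q_n(B(x,D))+e^{-L(D-D')n^d}$. Choosing $L$ with $L(D-D')>\Lambda^*(D')$ yields $\limsup_nr_n(D)\le\Lambda^*(D')$. The convex function $\Lambda^*$ is continuous on $(D_*,\infty)$, so letting $D'\uparrow D$ gives $r_n(D)\to\Lambda^*(D)$ w.p.1.

**Identification of the Limit.** By [11, Proposition 1], for all $D$,
$$R_n(P_n,Q_n,D)=\sup_{\lambda\le0}[\lambda D-E\Lambda_n(\mathbf X,\lambda)].$$
The functions in brackets are concave, vanish at zero, and converge locally uniformly to $\lambda D-\Lambda(\lambda)$. If $D<D_*$, their suprema tend to infinity. If $D>D_*$, the limit function tends to $-\infty$ as $\lambda\to-\infty$, so the suprema are eventually attained on a fixed compact interval. In both cases they converge to $\Lambda^*(D)$. $\square$

## Appendix B: Proof of Lemma 6

We use the theorem of Holroyd and Liggett [12]: there is a stationary random coloring of $\mathbb Z$ with four colors, of range $2$, in which neighbors always have different colors. Extending it to other graphs along paths is an idea from [12]; see also [15].

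Start with $G_0=\mathbb Z^d$. We will take $G_{j+1}$ to be a maximal subset of $G_j$ with mutual distances at least $2^{j+1}$. Every site is then at distance less than $2^{j+1}$ from $G_j$, which gives the covering property. It remains to make this choice stationary and of short range.

Say that distinct $x,y\in G_j$ *conflict* if $\|x-y\|<2^{j+1}$. Give the ordered pair $(x,y)$ the type $\lfloor2^{1-j}(y-x)\rfloor\in\{-4,\dots,3\}^d$. By separation, each point has at most one successor and one predecessor of each type. Some coordinate is strictly monotone along the pairs of a given type. These pairs therefore form disjoint directed paths, where isolated points count as paths.

Color each path by an independent copy of the Holroyd–Liggett process. Each point receives a vector of $8^d$ colors, and conflicting points receive different vectors. Go through the $q=4^{8^d}$ vectors in a fixed order, keeping a point if no conflicting point has been kept. This defines a stationary $G_{j+1}$. Membership in it is determined by the colored points within distance $q2^{j+1}$.

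Given $G_j$, the colors in two sets at distance at least $2^{j+1}$ are independent. Moreover, the conditional law of the colors in a set $U$ is determined by $G_j\cap U$, being a product over the maximal subpaths inside $U$. Hence, if $G_j$ has range $q2^{j+2}$, so does its colored version, and $G_{j+1}$ has range $q2^{j+3}$. The lemma follows with $K_0=4q$. $\square$

## Appendix C: Proof of Lemma 7

Specifying finitely dependent laws by their moments goes back to [14] and [1]. The induction below is that of the Lovász local lemma [10].

For disjoint $I,T$, define $\pi(I,T)=\sum_{T'\subset T}(-1)^{|T'|}\pi(I\cup T')$. Then

$$\pi(I,T\cup z)=\pi(I,T)-\pi(I\cup z,T).\tag{11}$$

We prove by induction on $|T|$ that $\pi(I,T)>0$ and $\pi(I\cup z,T)\le\gamma\pi(I,T)$. Both hold for $T=\emptyset$.

Suppose they hold for all smaller sets. By (11), adding the points of $T$ one at a time multiplies $\pi(I,\cdot)$ by factors in $[1-\gamma,1]$. This proves positivity and the first pair of bounds in (4). With $T_1=T\setminus N(z)$, it also gives the outer inequalities in

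$$\pi(I\cup z,T)\le\pi(I\cup z,T_1)\le\frac\gamma2\,\pi(I,T_1)\le\frac\gamma2(1-\gamma)^{-\Delta}\pi(I,T).$$

The middle inequality holds because adding $z$ multiplies every term in the sum defining $\pi(I,T_1)$ by the same ratio. Since $(1-\gamma)^\Delta\ge1/2$, the induction is complete.

By Möbius inversion, the positive numbers $\pi(I,J\setminus I)$ form the unique law with the prescribed moments. $\square$
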